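\documentclass{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Hm}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\gm}[1]{\mathbin{\#_{#1}}}
\newcommand{\hmean}[1]{\mathbin{!_{#1}}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{Saddle compatibility, self-concordance,\\ and divergences of quantum channels}
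\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interior-point methods can minimize relative entropies of quantum states directly, because the natural logarithmic barriers of their epigraphs are self-concordant. The corresponding divergences of quantum channels are maxima over input states. They are not differentiable, so the same construction cannot work. In this paper we give a criterion under which the maximum of a convex-concave function has a self-concordant barrier, and we show that the criterion holds for quadratic forms built from operator means. This gives barriers with optimal parameter for the cones that describe the relative entropy of channels, all other quasi-entropies generated by operator convex functions, and the sandwiched R\'enyi divergences of channels of every order $\alpha>1$. For every $\alpha$-$z$ R\'enyi divergence that satisfies data processing, it gives a barrier whose parameter is within a factor two of the lower bound. In part of this range we prove that the lower bound cannot be attained, even for states.
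\end{abstract}

\section{Introduction}

Many convex functions are maxima over $w$ of a function that is convex in $x$ and concave in $w$. After homogenizing, and including the epigraph variable in $x$, the epigraph of such a function takes the form
\begin{equation}\label{eq:cone}
\cC=\cl\{x\in\inte\cK:\ \phi(x,w)\le0\ \text{ for all } w\in\inte\cW\},
\end{equation}
where $\cK$ and $\cW$ are closed convex cones. To optimize over $\cC$ by interior-point methods we need a self-concordant barrier. The number of iterations then scales with the square root of the barrier parameter~\cite{NN}.

For a smooth convex function $f$, He, Saunderson and Fawzi~\cite{HSF} showed that $-\log(t-f(x))+G(x)$ is such a barrier for the epigraph if $f$ is operator convex along lines and $G$ is a self-concordant barrier for the domain. A maximum is usually not differentiable, and then this function is not a candidate. One can instead put a barrier $H$ for $\cW$ inside the maximum:
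\begin{equation}\label{eq:candidate}
F(x)=\sup_{w\in\inte\cW}\{\phi(x,w)-H(w)\}+G(x).
\end{equation}
For $\phi((t,x),w)=w(f(x)-t)$ and $H(w)=-\log w$, this is the previous barrier up to a constant. The following theorem gives a condition under which~\eqref{eq:candidate} works without rescaling $G$ or $H$. We write $|h|_x=\inf\{r>0: x\pm h/r\in\cK\}$, and define $|k|_w$ from $\cW$ in the same way.

\begin{thm}\label{thm:general}
Let $G$ and $H$ be smooth logarithmically homogeneous self-concordant barriers for $\cK$ and $\cW$, with parameters $\nu$ and $\eta$, and suppose that $\cW$ contains no line. Let $\phi$ be smooth on $\inte\cK\times\inte\cW$, convex in $x$, concave in $w$, and positively homogeneous of degree one in each. Suppose that, at every point $(x,w)$ and for every direction $u=(h,k)$,
\begin{equation}\label{eq:compat}
|\D^3\phi[u,u,u]|\le3\,(|h|_x+|k|_w)\,\bigl(\D^2_{xx}\phi[h,h]-\D^2_{ww}\phi[k,k]\bigr).
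\end{equation}
If the function~\eqref{eq:candidate} is finite somewhere, then it is a $(\nu+\eta)$-logarithmically homogeneous self-concordant barrier for $\cC$.
\end{thm}
\begin{proof}
See Section~\ref{sec:saddle}.
\end{proof}

Theorem~\ref{thm:general} rests on Nemirovski's notion of a self-concordant convex-concave function~\cite{Nem}, and~\eqref{eq:compat} is a variant of his regularity condition, with the constant chosen so that nothing is lost in the parameter. Our main technical result, Theorem~\ref{thm:means}, shows that~\eqref{eq:compat} holds for a large class of quadratic forms built from operator means. It plays the role that operator convexity along lines plays in~\cite{HSF}. We use it to construct barriers for divergences of quantum channels, which we describe next.

\subsection{Divergences of quantum channels}

Let $X,Y\in\Hm^n_{++}$ be positive definite, with eigenvalues $x_i,y_j$ and orthonormal eigenvectors $u_i,v_j$. The \emph{quasi-entropy}~\cite{Petz} of an operator convex function $g:(0,\infty)\to\R$ is
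\[
S_g(X,Y)=\sum_{i,j}y_j\,g(x_i/y_j)\,|u_i^*v_j|^2 .
\]
The choice $g(x)=x\log x$ gives the relative entropy $D(X,Y)=\tr[X\log X-X\log Y]$, and powers give the Petz--R\'enyi divergences of order at most two. The \emph{$\alpha$-$z$ R\'enyi divergence}~\cite{AD} is $\frac1{\alpha-1}\log\Psi_{\alpha,z}$, where
\[
\Psi_{\alpha,z}(X,Y)=\tr\bigl[(Y^{q/2}X^pY^{q/2})^z\bigr],\qquad p=\frac\alpha z,\quad q=\frac{1-\alpha}z .
\]
The case $\Psi_\alpha=\Psi_{\alpha,\alpha}$ gives the sandwiched R\'enyi divergence~\cite{MDSFT,WWY}.

For any of these functions $f$ and any $Z\succ0$, put
\[
f(X,Y;Z)=f(Z^{1/2}XZ^{1/2},Z^{1/2}YZ^{1/2}).
\]
Let $\mathbb C^n=\mathbb C^m\otimes\mathbb C^{n/m}$, and regard $X$ and $Y$ as Choi matrices of completely positive maps with input dimension $m$. The associated \emph{channel divergence}~\cite{CMW,LKDW} is
\[
f^\diamond(X,Y)=\sup\{f(X,Y;\rho\otimes\I):\ \rho\in\Hm^m_{++},\ \tr\rho=1\}.
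\]
These quantities measure how well two channels can be distinguished using entangled inputs. Their minima over convex sets of maps give resource measures for channels~\cite{KW} and upper bounds on capacities~\cite{WFT}.

\paragraph{Convexity properties}
Quasi-entropies are jointly convex. Zhang~\cite{Zhang}, completing work of several authors, showed that $f_{\alpha,z}=\sgn(\alpha-1)\Psi_{\alpha,z}$ is jointly convex in all dimensions, equivalently that the divergence satisfies data processing, exactly when
\begin{equation}\label{eq:range}
0<\alpha<1,\ \ z\ge\max\{\alpha,1-\alpha\},\qquad\text{or}\qquad \alpha>1,\ \ \max\{\alpha/2,\alpha-1\}\le z\le\alpha .
\end{equation}
In the first case $p,q\in(0,1]$. In the second, $p\in[1,2]$ and $q\in[-1,0)$. The R\'enyi divergence of two channels is an increasing function of $f_{\alpha,z}^\diamond$. For all these $f$, the function $f(X,Y;Z)$ is concave in $Z$; see, e.g.,~\cite{WFT}. We work with the cone
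\[
\cC_m(f)=\cl\{(T,X,Y)\in\Hm^m\times\Hm^n_{++}\times\Hm^n_{++}:\ f(X,Y;\rho\otimes\I)\le\tr[\rho T]\ \text{ for all }\rho\succ0\}.
\]
Its slice $T=t\I$ is $\cl\epi f^\diamond$. Allowing a general $T$ lets one also impose linear constraints on $\rho$, such as energy constraints, through Lagrange multipliers. For $m=1$ we recover $\cl\epi f$.

\paragraph{Optimizing channel divergences}
For states, barriers with the optimal parameter $1+2n$ were found by Fawzi and Saunderson~\cite{FS} for quasi-entropies, and in~\cite{HSF} for the sandwiched divergences with $\alpha\in[\frac12,2]$. For channels, exact conic descriptions are known for the geometric R\'enyi divergences~\cite{FF}, where $f(X,Y;Z)$ is linear in $Z$, and for measured divergences~\cite{HW}. For the relative entropy of channels, Ko\ss mann and Wilde~\cite{KW} gave semidefinite approximations that reach accuracy $\varepsilon$ with $O(\sqrt{\lambda/\varepsilon})$ matrix variables of size $n$, where $X\preceq\lambda Y$. Liu and Hayashi~\cite{LH} evaluate it by an Arimoto--Blahut iteration with a posteriori certificates. Its regularization, studied in~\cite{XF}, is a different quantity that we do not consider.

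We know of no earlier barrier for the channel relative entropy, other than general constructions such as the universal barrier. Their parameter bounds are of order $n^2$, and they are not practical to evaluate. Note that $D^\diamond$ is nonsmooth already for classical channels, where it is a maximum over input letters.

\paragraph{Main results}
Write $A\gm sB=A^{1/2}(A^{-1/2}BA^{-1/2})^sA^{1/2}$. Our first result gives optimal barriers for the most widely used channel divergences.

\begin{thm}\label{thm:optimal}
Let $m$ and $n$ be positive integers such that $m$ divides $n$.
\begin{enumerate}[label=(\roman*)]
\item Let $f=S_g$ with $g$ operator convex (for instance $f=D$), or let $f=\Psi_\alpha$ with $\alpha\in[1,2]$. Then
\[
\sup_{\rho\succ0}\bigl\{f(X,Y;\rho\otimes\I)-\tr[\rho T]+\log\det\rho\bigr\}-\log\det X-\log\det Y
\]
is an $(m+2n)$-logarithmically homogeneous self-concordant barrier for $\cC_m(f)$.
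\item Let $f=\Psi_\alpha$ with $\alpha>2$. Put $\delta=\frac{\alpha-2}{\alpha-1}$ and $A=Y^{-1}\gm{1/\alpha}(\rho\otimes\I)$. Then
\begin{multline*}
\sup_{\rho,W\succ0}\bigl\{(\alpha-1)\tr[XAX(A\gm\delta W)]-(\alpha-2)\tr[WX]-\tr[\rho T]\\
+\log\det\rho+\log\det W\bigr\}-\log\det Y
\end{multline*}
is an $(m+2n)$-logarithmically homogeneous self-concordant barrier for $\cC_m(f)$.
\end{enumerate}
In both cases, no self-concordant barrier for $\cC_m(f)$ has parameter below $m+2n$.
\end{thm}
\begin{proof}
See Section~\ref{sec:proofs}.
\end{proof}

Setting $T=t\I$ gives a barrier with the same parameter for $\cl\epi f^\diamond$, where our lower bound is $1+2n$. For $m=1$, part (i) reduces to barriers of~\cite{FS,HSF}, and part (ii) has the parameter asked for in~\cite[Section~6]{HSF}. The next result covers the whole data processing range.

\begin{thm}\label{thm:all}
For every $(\alpha,z)$ satisfying~\eqref{eq:range}, formula~\eqref{eq:barrier} and Lemma~\ref{lem:formulas} give a logarithmically homogeneous self-concordant barrier for $\cC_m(f_{\alpha,z})$ with parameter at most $m+4n$, and at most $m+3n$ if $z=\alpha$. No self-concordant barrier for this cone has parameter below $m+2n$.
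\end{thm}
\begin{proof}
See Section~\ref{sec:proofs}.
\end{proof}

It was asked in~\cite[Section~6]{HSF} how far the results there extend among these trace functions. Our last theorem shows that there is a range in which no barrier of any form matches the lower bound. In particular, $m+4n$ cannot be replaced by $m+2n$ in Theorem~\ref{thm:all}.

\begin{thm}\label{thm:gap}
Let $(\alpha,z)$ satisfy~\eqref{eq:range} with $z<1<\alpha$, and let $n\ge2$. Then every self-concordant barrier for $\cl\epi\Psi_{\alpha,z}$ has parameter strictly greater than $1+2n$.
\end{thm}
\begin{proof}
See Section~\ref{sec:gap}.
\end{proof}

\section{Preliminaries}

We write $\Hm^n$, $\Hm^n_+$ and $\Hm^n_{++}$ for the Hermitian, positive semidefinite and positive definite $n\times n$ matrices. Complex vectors and matrices carry the real inner product $\inp AB=\operatorname{Re}\tr[A^*B]$. Smooth means $C^\infty$. The cones $\cK$ and $\cW$ are always closed, convex and finite-dimensional, with nonempty interior. They may contain lines unless we say otherwise.

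\subsection{Operator means}

For $A,B\succ0$ and $s\in[0,1]$, the weighted harmonic mean is $A\hmean sB=((1-s)A^{-1}+sB^{-1})^{-1}$. It has the variational description~\cite{AnD}
\begin{equation}\label{eq:harmonic}
\inp v{(A\hmean sB)v}=\min_u\bigl\{(1-s)\inp{v_1}{Av_1}+s\inp{v_2}{Bv_2}:\ v_1=v+su,\ v_2=v-(1-s)u\bigr\}.
\end{equation}
For each $s\in[0,1]$ there is a probability measure $\mu_s$ on $[0,1]$ such that~\cite{KA}
\begin{equation}\label{eq:KA}
A\gm sB=\int_0^1A\hmean rB\ d\mu_s(r).
\end{equation}
We also use $\gm s$ for other real $s$. Both operations commute with congruences $A\mapsto CAC^*$ by invertible $C$. Simultaneous diagonalization by congruence therefore gives
\begin{equation}\label{eq:identities}
\begin{gathered}
(A\gm sB)^{-1}=A^{-1}\gm sB^{-1},\qquad A\gm sB=B(A^{-1}\gm{2-s}B^{-1})B,\\
(A\gm aB)\gm s(A\gm bB)=A\gm{(1-s)a+sb}B .
\end{gathered}
\end{equation}
Let $A\boxtimes B$ denote the operator $K\mapsto AKB$ on $\mathbb C^{n\times n}$. Its matrix is $A\otimes B^\top$, so
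\begin{equation}\label{eq:tensor}
(A\boxtimes B)\gm s(A'\boxtimes B')=(A\gm sA')\boxtimes(B\gm sB').
\end{equation}
We need one fact about operator convex functions.

\begin{lem}[{\cite[Theorem 2.2]{FS}}]\label{lem:integral}
If $g:(0,\infty)\to\R$ is operator convex, there is a finite positive measure $\mu$ on $[0,1]$ such that
\[
g(x)=g(1)+g'(1)(x-1)+\int_0^1\frac{(x-1)^2}{1+s(x-1)}\,d\mu(s).
\]
\end{lem}

\subsection{Self-concordant barriers}

Let $F$ be a closed convex function that is $C^3$ on its domain $\Omega=\{F<\infty\}$, with $\Omega$ open. Put $\|h\|_x=\D^2F(x)[h,h]^{1/2}$. We call $F$ \emph{self-concordant} if $|\D^3F(x)[h,h,h]|\le2\|h\|_x^3$ for all $x$ and $h$. It is a self-concordant \emph{barrier} for $\cl\Omega$ with \emph{parameter} $\nu$ if also $|\D F(x)[h]|\le\sqrt\nu\,\|h\|_x$. The last condition is automatic if $F$ is \emph{$\nu$-logarithmically homogeneous}, that is, if $F(\tau x)=F(x)-\nu\log\tau$ for $\tau>0$. We use the following standard facts; see~\cite[Chapter 2, Section 5.1, Appendix 1]{NN} and~\cite[Chapter 5]{Nes}.

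\begin{lem}\label{lem:standard}
\begin{enumerate}[label=(\roman*)]
\item Let $F$ be a self-concordant barrier with parameter $\nu$, and define $|h|_x$ from $\cl\Omega$. Then, for $x\in\Omega$ and $y\in\cl\Omega$,
\begin{equation}\label{eq:standard}
|h|_x\le\|h\|_x\le(1+3\nu)|h|_x,\qquad |\D F(x)[h]|\le\sqrt\nu\,\|h\|_x,\qquad \D F(x)[y-x]\le\nu .
\end{equation}
\item A self-concordant function that has positive definite Hessian and is bounded below attains its minimum.
\item Let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier for a cone $\cC$. Let $\pi$ be a surjective linear map with $\cC\cap\ker\pi=\{0\}$. Then $y\mapsto\min\{F(x):\pi x=y\}$ is a barrier of the same kind and parameter for the closed cone $\pi\cC$.
\item If a symmetric trilinear form satisfies $|M[u,u,u]|\le2\|u\|^3$, where $\|\cdot\|^2$ is a positive semidefinite quadratic form, then $|M[u_1,u_2,u_3]|\le2\|u_1\|\|u_2\|\|u_3\|$.
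\end{enumerate}
\end{lem}

\section{Saddle compatibility and self-concordance}\label{sec:saddle}

In this section we first identify a class of functions satisfying~\eqref{eq:compat}, and then prove Theorem~\ref{thm:general}.

\begin{defn}
A smooth function $\phi$ on $\inte\cK\times\inte\cW$ is \emph{saddle-compatible} if it is convex in $x$, concave in $w$, and satisfies~\eqref{eq:compat}.
\end{defn}

If $\phi$ does not depend on $w$, this is the $1$-compatibility used in~\cite{NN,HSF}. Bilinear forms are saddle-compatible. The class is closed under nonnegative combinations, and under the exchange $\phi(x,w)\mapsto-\phi(w,x)$ of the two cones. It is closed under linear substitutions in $x$ or in $w$ that map interiors of cones into interiors, since these do not increase $|h|_x$ or $|k|_w$. It is also closed under limits.

\begin{lem}\label{lem:limit}
A smooth pointwise limit of saddle-compatible functions is saddle-compatible.
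\end{lem}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

A \emph{commuting ratio} is a matrix-valued function $P(w)Q(x)^{-1}$, where $P$ and $Q$ are linear maps into $\Hm^N$ that are positive definite on $\inte\cW$ and $\inte\cK$ respectively, and $P(w)Q(x)=Q(x)P(w)$ for all $x$ and $w$. Different values of $P$ need not commute with each other, and neither need different values of $Q$.

\begin{thm}\label{thm:means}
Let $\Sigma(x,w)\in\Hm^N_{++}$ be obtained from commuting ratios by finitely many operations $\hmean s$ and $\gm s$ with $s\in[0,1]$. Let $\ell$ be a real-linear map into $\mathbb C^N$. Then
\[
\phi(x,w)=\inp{\ell(x)}{\Sigma(x,w)\,\ell(x)}
\]
is saddle-compatible.
\end{thm}
\begin{proof}
We first reduce to a least-squares problem. Discretizing the measure in~\eqref{eq:KA} approximates $\gm s$, locally uniformly, by finite convex combinations of harmonic means. By Lemma~\ref{lem:limit}, we may therefore assume that $\Sigma$ is built using only convex combinations and harmonic means.

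For such a $\Sigma$ there are a commuting ratio $PQ^{-1}$ of larger size, a linear map $E$ and a subspace $\cS$, with $E$ and $\cS$ independent of $(x,w)$, such that
\begin{equation}\label{eq:lsq}
\inp v{\Sigma(x,w)v}=\min_{c\in Ev+\cS}\inp c{P(w)Q(x)^{-1}c}\qquad\text{for all }v.
\end{equation}
This follows by induction. Given representations of $\Sigma_1$ and $\Sigma_2$, take the direct sum of the two ratios and put $c=(\sqrt{1-s}\,c^{(1)},\sqrt s\,c^{(2)})$ with $c^{(i)}\in E_iv_i+\cS_i$. The choice $v_1=v_2=v$ represents $(1-s)\Sigma_1+s\Sigma_2$. Letting $v_1,v_2$ vary as in~\eqref{eq:harmonic} represents $\Sigma_1\hmean s\Sigma_2$.

Now fix $(x,w)$ and a direction $(h,k)$. Put
\[
P_1=P(w)^{-1/2}P(k)P(w)^{-1/2},\qquad Q_1=Q(x)^{-1/2}Q(h)Q(x)^{-1/2}.
\]
These matrices commute. Since $P$ and $Q$ are positive semidefinite on the cones, the operator norms satisfy $\|P_1\|\le|k|_w$ and $\|Q_1\|\le|h|_x$. Apply $P(w)^{1/2}Q(x)^{-1/2}$ to the variable $c$ in~\eqref{eq:lsq}, and denote the image of $\cS$ again by $\cS$. For small $s$ and $t$ we get
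\[
\phi(x+sh,w+tk)=\min_{c\in c_0+sc_1+\cS}\inp c{Mc},\qquad M=(\I+tP_1)(\I+sQ_1)^{-1},
\]
for fixed vectors $c_0,c_1$, and we may take $c_0\perp\cS$. Let $\Pi$ be the orthogonal projection onto $\cS$, and define the orthogonal vectors
\[
a=(\I-\Pi)(c_1-Q_1c_0),\qquad b=-\Pi P_1c_0 .
\]
The feasible vectors are $c=(\I+sQ_1)c_0+sa+e$ with $e\in\cS$. For these,
\begin{align*}
\inp c{Mc}&=\inp{c_0}{(\I+tP_1)(\I+sQ_1)c_0}+2\inp{(\I+tP_1)c_0}{sa+e}+\inp{sa+e}{M(sa+e)}\\
&=\beta(s,t)+s^2\|a\|^2-t^2\|b\|^2+\|e-tb\|^2+\inp{sa+e}{(M-\I)(sa+e)},
\end{align*}
where $\beta$ is a linear combination of $1,s,t,st$ that does not depend on $e$.

Let $\varepsilon=|s|+|t|$, so that $M-\I=tP_1-sQ_1+O(\varepsilon^2)$. The minimizer satisfies $e-tb=-\Pi(M-\I)(sa+e)$, and hence $e=tb+O(\varepsilon^2)$. Therefore
\[
\phi(x+sh,w+tk)=\beta(s,t)+s^2\|a\|^2-t^2\|b\|^2+\inp{sa+tb}{(tP_1-sQ_1)(sa+tb)}+O(\varepsilon^4).
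\]
We read off $\D^2_{xx}\phi[h,h]=2\|a\|^2$ and $\D^2_{ww}\phi[k,k]=-2\|b\|^2$, so $\phi$ is convex-concave. Finally, for $u=(h,k)$,
\[
|\D^3\phi[u,u,u]|=6\,|\inp{a+b}{(P_1-Q_1)(a+b)}|\le6\,(|h|_x+|k|_w)(\|a\|^2+\|b\|^2),
\]
which is~\eqref{eq:compat}.
\end{proof}

A variable that enters only through $\ell$ need not be constrained by $\cK$, and so contributes nothing to the barrier parameter. This is what keeps the parameter optimal in Theorem~\ref{thm:optimal}(ii).

Now let $x$ and $w$ be tuples of matrices, and let $\cK$ and $\cW$ be products of copies of $\Hm^n_+$ and $\Hm^n$. An \emph{elementary pair} is a pair $(X^{-1},W)$ or $(W,X^{-1})$, where $X$ is a component of $x$, $W$ is a component of $w$, and both are constrained to be positive definite. A pair is \emph{admissible} if it is obtained from elementary pairs by finitely many componentwise operations $\gm s$ with $s\in[0,1]$.

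\begin{cor}\label{cor:pairs}
Let $(A,B)$ be admissible. If $K$ is a component of $x$, then $\tr[KAKB]$ is saddle-compatible. If $K$ is a component of $w$, then $-\tr[KA^{-1}KB^{-1}]$ is saddle-compatible. These functions are homogeneous of degree one in $x$ and in $w$.
\end{cor}
\begin{proof}
Left and right multiplications commute, so $X^{-1}\boxtimes W$ and $W\boxtimes X^{-1}$ are commuting ratios. By~\eqref{eq:tensor}, Theorem~\ref{thm:means} applies to $\inp K{(A\boxtimes B)K}=\tr[KAKB]$. The operator $A\boxtimes B$ has degree $-1$ in $x$ and degree $1$ in $w$, which gives the homogeneity. For the second function, exchange $x$ and $w$. By~\eqref{eq:identities}, $(A^{-1},B^{-1})$ is then admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\Phi(x,w)=\phi(x,w)+G(x)-H(w)$. For $\xi=(x,w)$ and $u=(h,k)$, put $\bar u=(h,-k)$ and
\begin{equation}\label{eq:norm}
\|u\|_\xi^2=\D^2\Phi(\xi)[u,\bar u]=\D^2_{xx}\Phi[h,h]-\D^2_{ww}\Phi[k,k].
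\end{equation}
Let $r=\|u\|_\xi$, $a=\D^2G[h,h]^{1/2}$, $b=\D^2H[k,k]^{1/2}$ and $\sigma=a+b$. By~\eqref{eq:compat}, \eqref{eq:standard} and the self-concordance of $G$ and $H$,
\begin{equation}\label{eq:saddle-sc}
|\D^3\Phi[u,u,u]|\le3\sigma(r^2-a^2-b^2)+2a^3+2b^3=3\sigma r^2-\sigma^3\le2\|u\|_\xi^3 .
\end{equation}
The last step uses $2r^3-3\sigma r^2+\sigma^3=(r-\sigma)^2(2r+\sigma)$.

A convex function has an affine minorant. Hence $\Phi(\cdot,w)$ and $-\Phi(x,\cdot)$ tend to $+\infty$ at the boundaries of the cones, and are closed convex functions. It follows that $F$ is closed and convex, and that $-\Phi(x,\cdot)$ is self-concordant. Its Hessian is positive definite because $\cW$ contains no line. By Lemma~\ref{lem:standard}(ii), for each $x$ in $\Omega=\{F<\infty\}$ the supremum is attained at a unique point $w(x)$. The implicit function theorem, applied to $\nabla_w\Phi=0$, shows that $\Omega$ is open and $w(x)$ is smooth.

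Let $\xi(t)=(x+th,w(x+th))$. Along this curve $\D\Phi[(0,k)]=0$ for all $k$, and differentiating gives $\D^2\Phi[\dot\xi,(0,k)]=0$. Both $\ddot\xi$ and the difference between $\dot\xi$ and $\bar{\dot\xi}$ have the form $(0,k)$. Therefore
\begin{equation}\label{eq:envelope}
\D^2F[h,h]=\D^2\Phi[\dot\xi,\dot\xi]=\|\dot\xi\|_\xi^2,\qquad \D^3F[h,h,h]=\D^3\Phi[\dot\xi,\dot\xi,\dot\xi].
\end{equation}
By~\eqref{eq:saddle-sc}, $F$ is self-concordant. It is $(\nu+\eta)$-logarithmically homogeneous because $\Phi(\tau x,w/\tau)=\Phi(x,w)-(\nu+\eta)\log\tau$.

It remains to identify the domain. Let $\cC_0$ be the set whose closure is taken in~\eqref{eq:cone}. If $\phi(x,w)>0$, then $\Phi(x,\tau w)\to\infty$ as $\tau\to\infty$, so $\Omega\subset\cC_0$. Conversely, fix $x_0\in\Omega$ and let $x\in\cC_0$ and $\varepsilon>0$. Convexity and homogeneity give $\phi(x+\varepsilon x_0,w)\le\phi(\varepsilon x_0,w)$ for all $w$, so $x+\varepsilon x_0\in\Omega$. Hence $\cl\Omega=\cC$.
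\end{proof}

\section{Proof of Theorems~\ref{thm:optimal}, \ref{thm:all} and~\ref{thm:gap}}\label{sec:proofs}

We express each $f(X,Y;Z)$ as a saddle value of a function covered by Section~\ref{sec:saddle}, using at most two auxiliary matrices.

\begin{defn}\label{def:rep}
A \emph{saddle representation} of $f$ is a function $\psi(X,Y,V;W,Z)$ of $n\times n$ matrices with the properties below. The arguments $V$ and $W$ may be absent. All arguments are positive definite, except that $X$ may be declared \emph{free}, in which case it ranges over $\Hm^n$.
\begin{enumerate}[label=(\alph*)]
\item With $x=(X,Y,V)$ and $w=(W,Z)$, the function $\psi$ is saddle-compatible and homogeneous of degree one in $x$ and in $w$.
\item For $X,Y,Z\succ0$, the function $(V,W)\mapsto\psi$ has a critical point $(V_*,W_*)$ that depends smoothly on $Z$. Its value there is $f(X,Y;Z)$.
\item If $W$ is present, then $\nabla_W\psi\prec0$ at some point with $Z=\I$.
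\item If $V$ is present, then $\psi(X,Y,V;\I,\I)\to\infty$ as $\tr V\to\infty$, uniformly for bounded $X,Y$.
\item If $X$ is free, then $\sup_W\psi=\infty$ whenever $X\not\succeq0$.
\end{enumerate}
The \emph{size} of $\psi$ is the number of matrices among $X,Y,V,W$ that are present and not free.
\end{defn}

Given a saddle representation, define
\begin{multline}\label{eq:barrier}
F(T,X,Y)=\inf_{V\succ0}\ \sup_{W,\rho\succ0}\bigl\{\psi(X,Y,V;W,\rho\otimes\I)-\tr[\rho T]+\log\det\rho+\log\det W\\
-\log\det X-\log\det Y-\log\det V\bigr\},
\end{multline}
omitting the log-determinants of absent or free matrices.

\begin{lem}\label{lem:rep}
If $\psi$ is a saddle representation of $f$ of size $j$, then~\eqref{eq:barrier} is an $(m+jn)$-logarithmically homogeneous self-concordant barrier for $\cC_m(f)$.
\end{lem}

To list the representations, put $A=Y^{-1}\gm{1/\alpha}Z$ and, for $K\in\{W,Z\}$,
\[
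\Lambda_r(X,V;K)=\tr\bigl[K(Z^{-1}\gm rX)K(V\gm rW^{-1})\bigr].
\]

\begin{lem}\label{lem:formulas}
The following are saddle representations, of sizes $2,2,2,3,4,4$ respectively. The matrix $X$ is free in (iii) only. In (iv)--(vi) we assume~\eqref{eq:range}.
\begin{enumerate}[label=(\roman*)]
\item For $S_g$, with $\mu$ as in Lemma~\ref{lem:integral} and $\Delta=X-Y$:
\[
\psi=g(1)\tr[ZY]+g'(1)\tr[Z\Delta]+\int_0^1\bigl\langle\Delta,\bigl((Z\boxtimes Y^{-1})\hmean s(X^{-1}\boxtimes Z)\bigr)\Delta\bigr\rangle\,d\mu(s).
\]
\item For $\Psi_\alpha$ with $\alpha\in[1,2]$:
\[
\psi=\tr[XAX(A\gm{2-\alpha}X^{-1})].
\]
\item For $\Psi_\alpha$ with $\alpha>2$, where $\delta=\frac{\alpha-2}{\alpha-1}$:
\[
\psi=(\alpha-1)\tr[XAX(A\gm\delta W)]-(\alpha-2)\tr[WX].
\]
\item For $f_{\alpha,z}$ with $z=\alpha<1$:
\[
\psi=-\alpha\Lambda_q(Y,X;Z)-(1-\alpha)\tr[WX].
\]
\item For $f_{\alpha,z}$ with $\alpha<1$ and $z>\alpha$:
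\[
\psi=z\bigl\{(2-p-q)\tr[WV]-\Lambda_p(X,V;W)-\Lambda_q(Y,V;Z)\bigr\}.
\]
\item For $f_{\alpha,z}$ with $\alpha>1$:
\[
\psi=z\bigl\{(p+q)\tr[WV]+\Lambda_p(X,V;W)-\Lambda_{-q}(Y,V;W)\bigr\}.
\]
\end{enumerate}
\end{lem}

For $Z=\I$, formula (i) is the representation of Lesniewski and Ruskai~\cite{LR}, and (ii) is a form of the nested perspective used in~\cite{MDSFT,WWY,HSF}. Formulas (iv)--(vi) are modelled on the variational formulas of~\cite{CL,FL,Zhang}. They are reparametrized so that every term is convex-concave jointly with $Z$. Formula (iii) is designed to be quadratic in $X$.

The barriers in Theorems~\ref{thm:optimal} and~\ref{thm:all} follow at once from these two lemmas, which we prove in Sections~\ref{sec:rep} and~\ref{sec:formulas}. The lower bound $m+2n$ is proved in Appendix~\ref{app:lower}.

\subsection{Proof of Lemma~\ref{lem:rep}}\label{sec:rep}

Let $x=(T,X,Y,V)$, with $T$ unconstrained, and let $w=(W,\rho)$. By (a), the function
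\[
\phi(x,w)=\psi(X,Y,V;W,\rho\otimes\I)-\tr[\rho T]
\]
is saddle-compatible. Since it is concave and homogeneous in $w$,
\begin{equation}\label{eq:majorant}
\phi(x,w)\le\inp{\nabla_w\phi(x,w_0)}w\qquad\text{for all }w,w_0 .
\end{equation}
Let $G$ and $H$ be the log-determinant barriers. By (c), for large $T$ there is a point at which both components of $\nabla_w\phi$ are negative definite. Then~\eqref{eq:majorant} shows that~\eqref{eq:candidate} is finite at the corresponding $x$. Theorem~\ref{thm:general} now gives a barrier with parameter $m+jn$ for $\cC=\cl\cC_0$, where $\cC_0=\{x:\phi(x,\cdot)\le0\}$. Its domain $\Omega\subset\cC_0$ is open, so (e) shows that $X\succ0$ on $\Omega$ even when $X$ is free.

Let $\pi$ be the projection that deletes $V$. On $\cC_0$ we have $\psi(X,Y,V;\I,\I)\le\tr T$. By (d), $V$ is bounded on any subset of $\cC_0$ on which $(T,X,Y)$ is bounded. Hence $\cC\cap\ker\pi=\{0\}$. By Lemma~\ref{lem:standard}(iii), it remains to prove that $\pi\cC=\cC_m(f)$.

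Let $x\in\Omega$ and $Z=\rho\otimes\I$. By (b) and convexity in $V$,
\[
f(X,Y;Z)=\psi(X,Y,V_*;W_*,Z)\le\psi(X,Y,V;W_*,Z)\le\tr[\rho T].
\]
Thus $\pi\cC\subset\cC_m(f)$.

For the converse, fix $X,Y\succ0$ and write $\varphi(\rho)=f(X,Y;\rho\otimes\I)$. Let $(V_*,W_*)$ be the critical point for $Z=\rho_0\otimes\I$. At that point $\nabla_W\phi=0$, and the chain rule gives $\nabla_\rho\phi=\nabla\varphi(\rho_0)-T$. So~\eqref{eq:majorant} yields
\begin{equation}\label{eq:certificate}
T\succeq\nabla\varphi(\rho_0)\ \text{ for some }\rho_0\succ0\quad\Longrightarrow\quad(T,X,Y)\in\pi\cC .
\end{equation}
Suppose that $\varphi(\rho)\le\tr[\rho T]$ for all $\rho$, and let $\varepsilon>0$. The function $\varphi(\rho)-\tr[\rho(T+\varepsilon\I)]+\log\det\rho$ is at most $\log\det\rho-\varepsilon\tr\rho$, so it attains its maximum at some $\rho_0\succ0$. There $T+\varepsilon\I=\nabla\varphi(\rho_0)+\rho_0^{-1}$, and~\eqref{eq:certificate} gives $(T+\varepsilon\I,X,Y)\in\pi\cC$. Since $\pi\cC$ is closed, $\cC_m(f)\subset\pi\cC$. \qed

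\subsection{Proof of Lemma~\ref{lem:formulas}}\label{sec:formulas}

\paragraph{Property (a)}
In (i), the first two terms are bilinear, and the integrand is saddle-compatible by Theorem~\ref{thm:means}. The integral is smooth and is a pointwise limit of finite nonnegative combinations, so Lemma~\ref{lem:limit} applies. Homogeneity is clear.

For (ii) and (iii), put $\theta=1/\alpha$ and $\gamma_s=Y^{-1}\gm sZ$. Then $\gamma_0=Y^{-1}$, $\gamma_1=Z$ and $\gamma_\theta=A$. The pair
\[
(Z,Y^{-1})\gm\theta(Y^{-1},Z)=(\gamma_{1-\theta},A)
\]
is admissible. We have $(\alpha-1)(1-\theta)+(2-\alpha)=\theta$ and, for $\alpha>2$, $(1-\delta)(1-\theta)=\theta$. By~\eqref{eq:identities},
\begin{align*}
(\gamma_{1-\theta},A)\gm{2-\alpha}(Z,X^{-1})&=(A,\ A\gm{2-\alpha}X^{-1}) &&(1\le\alpha\le2),\\
(\gamma_{1-\theta},A)\gm\delta(Y^{-1},W)&=(A,\ A\gm\delta W) &&(\alpha>2).
\end{align*}
Both pairs are therefore admissible, and Corollary~\ref{cor:pairs} applies with $K=X$. The second pair does not involve $X$, so $X$ may be free.

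For (iv)--(vi), the pair $(Z\gm rX^{-1},V^{-1}\gm rW)=(Z,V^{-1})\gm r(X^{-1},W)$ is admissible when $r\in[0,1]$. By Corollary~\ref{cor:pairs}, $-\Lambda_r(X,V;K)$ is saddle-compatible for such $r$. The same holds with $X,V$ replaced by other components of $x$. The only remaining nonbilinear term is $\Lambda_p(X,V;W)$ in (vi), where $p\in[1,2]$. Applying the second identity in~\eqref{eq:identities} to both factors gives
\[
\Lambda_p(X,V;W)=\tr\bigl[X(Z\gm{2-p}X^{-1})X(V^{-1}\gm{2-p}W)\bigr].
\]
Corollary~\ref{cor:pairs} applies to this with $K=X$.

\paragraph{Property (b)}
Since the means commute with congruences, each $\psi$ is unchanged by
\[
(X,Y,V;W,Z)\mapsto(CXC^*,CYC^*,CVC^*;\ C^{-*}WC^{-1},C^{-*}ZC^{-1}).
\]
Taking $C=Z^{1/2}$, we may assume that $Z=\I$, provided that the critical points we find are smooth in $(X,Y)$. This will be clear from their formulas. We use repeatedly that if $B$ commutes with $M_0\succ0$, then the gradient of $M\mapsto\tr[BM^r]$ at $M_0$ is $rBM_0^{r-1}$.

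In (i), the commuting operators $L=X\boxtimes\I$ and $R=\I\boxtimes Y$ satisfy $S_g(X,Y)=\inp\I{R\,g(LR^{-1})\I}$ and $(L-R)\I=\Delta$. The integrand in Lemma~\ref{lem:integral} contributes $\inp\Delta{((1-s)R+sL)^{-1}\Delta}$. Hence $\psi=S_g$.

In (ii) and (iii), put $S=A^{1/2}XA^{1/2}$, so that $\Psi_\alpha=\tr S^\alpha$. In (ii), $\psi=\tr[S^2S^{\alpha-2}]=\Psi_\alpha$. In (iii), the substitution $W=A^{1/2}MA^{1/2}$ gives
\[
\psi=(\alpha-1)\tr[S^2M^\delta]-(\alpha-2)\tr[SM].
\]
This is critical at $M=S^{\alpha-1}$, with value $\tr S^\alpha$.

In (iv), put $M=X^{1/2}WX^{1/2}$ and $B=X^{1/2}Y^qX^{1/2}$. Then $\psi=-\alpha\tr[BM^{-q}]-(1-\alpha)\tr M$. Since $\alpha(1+q)=1$, this is critical at $M=B^\alpha$, with value $-\tr B^\alpha=-\Psi_\alpha$.

In (v) and (vi), write $W=CC^*$ and $V=C^{-*}MC^{-1}$, with $C$ invertible and $M\succ0$. The map $(C,M)\mapsto(V,W)$ is a submersion, so it suffices to find a critical point in $(C,M)$. We have $\tr[WV]=\tr M$ and
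\[
\Lambda_r(X,V;W)=\tr[C^*X^rC\,M^{1-r}],\qquad\Lambda_r(Y,V;Z)=\tr[C^{-1}Y^rC^{-*}M^{1-r}].
\]
Take $M=(X^{p/2}Y^qX^{p/2})^z$ and $C=X^{-p/2}M^{p/2}$, so that $\tr M=\Psi_{\alpha,z}$. As $p+q=1/z$,
\[
C^*X^pC=M^p,\qquad C^{-1}Y^qC^{-*}=M^q,\qquad C^*Y^{-q}C=M^{-q}.
\]
At this point, each term $\Lambda_r$ occurring in $\psi$ has value $\tr M$ and gradient $(1-r)\I$ in $M$. Its derivative in $C$ along a direction $CE$ is $2\operatorname{Re}\tr[ME]$ if $K=W$, and $-2\operatorname{Re}\tr[ME]$ if $K=Z$. The derivatives in $C$ therefore cancel in both (v) and (vi). The gradients in $M$ cancel because
\[
(2-p-q)-(1-p)-(1-q)=0,\qquad(p+q)+(1-p)-(1+q)=0 .
\]
The critical values are $-\tr M$ in (v) and $\tr M$ in (vi), as required.

\paragraph{Properties (c)--(e)}
Take $X=V=W=Z=\I$ and $Y=y\I$. By unitary invariance $\nabla_W\psi=c\,\I$, and $c$ can be computed from scalar arguments. It equals $(\alpha-2)(y^{-1}-1)$ in (iii), $(1-\alpha)(y^q-1)$ in (iv) and (v), and $z(2+q)(1-y^{-q})$ in (vi). So (c) holds with $y=2$ when $\alpha>1$, and with $y=\frac12$ when $\alpha<1$.

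For (d), set $W=Z=\I$ in (v) or (vi). The coefficient of $\tr V$ is positive; in (v) this uses $p<1$. The negative terms are multiples of $\tr[X^rV^{1-r}]$ or $\tr[Y^rV^{1-r}]$ with $r\in(0,1]$, and these grow sublinearly in $\tr V$.

For (e), the first term in (iii) is nonnegative, and $-\tr[WX]$ is unbounded above on $W\succ0$ unless $X\succeq0$. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}\label{sec:gap}

We rescale a slice of the epigraph so that it converges to the product of a power cone and an orthant. That a power cone can require a larger parameter than the orthants contained in it was shown by Hildebrand~\cite{Hil}. Here we give a direct argument that applies to the product.

We have $p>1$ and $q<0$. Fix $c\in(1,p)$, and let $E_{ij}$ denote the matrix units. For $x,y\in\R^n$ and $v\in\R$, put
\[
X_\varepsilon=\diag(\varepsilon^2x_1,x_2,\dots,x_n)+\varepsilon^cv(E_{12}+E_{21}),\qquad Y_\varepsilon=\diag(\varepsilon^{-(2c+1)/q}y_1,y_2,\dots,y_n).
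\]
The following estimates hold as $\varepsilon\to0$, locally uniformly in $x,y>0$ and $v$. Since $c>1$, the leading $2\times2$ block of $X_\varepsilon$ is positive definite. Its eigenvalues are $O(\varepsilon^2)$ and $x_2+o(1)$, and a unit eigenvector for the latter has first entry $\varepsilon^c(v/x_2+o(1))$. Since $c<p$, it follows that
\[
(X_\varepsilon^p)_{11}=\varepsilon^{2c}\bigl(v^2x_2^{p-2}+o(1)\bigr).
\]
So the first diagonal entry of the positive definite matrix $\varepsilon Y_\varepsilon^{q/2}X_\varepsilon^pY_\varepsilon^{q/2}$ tends to $v^2x_2^{p-2}y_1^q$, while its other diagonal entries tend to zero. Hence
\begin{equation}\label{eq:degenerate}
\varepsilon^z\,\Psi_{\alpha,z}(X_\varepsilon,Y_\varepsilon)\to(v^2x_2^{p-2}y_1^q)^z .
\end{equation}

Suppose that $F$ is a self-concordant barrier with parameter $\nu\le1+2n$. Write $u=(t,x,y)\in\R^{1+2n}$. The functions $F_\varepsilon(u,v)=F(\varepsilon^{-z}t,X_\varepsilon,Y_\varepsilon)$ are barriers with parameter $\nu$, and their domains lie in $\{u>0\}$. Let
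\[
\Omega=\{(u,v):\ u>0,\ t>(v^2x_2^{p-2}y_1^q)^z\}.
\]
By~\eqref{eq:degenerate}, the domains eventually contain each compact subset of $\Omega$, and eventually omit each point outside $\cl\Omega$. Their seminorms $|h|_{(u,v)}$ therefore converge to those of $\Omega$. By~\eqref{eq:standard} and self-concordance, the first three derivatives of $F_\varepsilon$ are locally uniformly bounded on $\Omega$. After subtracting constants, a subsequence converges locally in $C^2$ to a function $F_0$ that satisfies~\eqref{eq:standard} on $\Omega$.

For each coordinate $u_i$ we have $|h_i|/u_i\le|h|_{(u,v)}$, so $F_0+\log u_i$ is convex. The slice $v=0$ of $\Omega$ is the open orthant, and there~\eqref{eq:standard} gives $|\partial_iF_0|\le\sqrt\nu(1+3\nu)/u_i$. Thus $\partial_iF_0+1/u_i$ is nondecreasing in $u_i$ and tends to zero as $u_i\to\infty$. It follows that $-u_i\partial_iF_0\ge1$ on the slice. The last inequality in~\eqref{eq:standard}, applied with the origin, gives $-\sum_iu_i\partial_iF_0\le1+2n$. So every term equals one.

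Now fix all $x_i=y_i=1$. The function $J(t,v)=F_0+\log t$ is convex, and we have just shown that it is constant on $v=0$. With $\kappa(t)=\partial_v^2J(t,0)$, the function
\[
v^2\kappa(t)=\lim_{s\to0}s^{-2}\bigl(J(t,sv)+J(t,-sv)-2J(t,0)\bigr)
\]
is therefore convex on $(0,\infty)\times\R$. The section of $\Omega$ in the $v$ direction is $v^2<t^{1/z}$, so~\eqref{eq:standard} gives
\[
t^{-1/z}\le\kappa(t)\le(1+3\nu)^2\,t^{-1/z}.
\]
Partial minimization shows that $-1/\kappa(t)=\min_v\{v^2\kappa(t)-2v\}$ is convex. Thus $1/\kappa$ is concave, yet it grows like $t^{1/z}$ with $1/z>1$. This is a contradiction. \qed

\section{Implementation}

Our barriers are defined by an inner optimization problem. In Section~\ref{sec:derivatives} we show that, within a path-following method, this problem can be re-solved in a few Newton steps. In Section~\ref{sec:structured} we treat singular Choi matrices for the relative entropy.

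\subsection{Derivatives}\label{sec:derivatives}

Write $y=(T,X,Y)$ and $\zeta=(V,W,\rho)$, and let $\Phi(y,\zeta)$ be the expression in braces in~\eqref{eq:barrier}. In Theorem~\ref{thm:optimal}(i), $\zeta$ is just the $m\times m$ matrix $\rho$. For the relative entropy and the R\'enyi divergences, $\Phi$ is a fixed composition of matrix products, powers and logarithms. Its derivatives are obtained from eigendecompositions and divided differences, as in~\cite[Section 5.1]{HSF}.

The function $\Phi(y,\cdot)$ has positive definite Hessian in $V$ and negative definite Hessian in $(W,\rho)$. So $\nabla^2_{\zeta\zeta}\Phi$ is invertible, and for $y$ in the domain of $F$ there is a unique critical point $\zeta(y)$. At that point
\[
\nabla F=\nabla_y\Phi,\qquad\nabla^2F=\nabla^2_{yy}\Phi-\nabla^2_{y\zeta}\Phi\,(\nabla^2_{\zeta\zeta}\Phi)^{-1}\,\nabla^2_{\zeta y}\Phi .
\]

\begin{prop}\label{prop:newton}
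Suppose that $\D^2F(y)[h,h]^{1/2}\le1/20$. Apply Newton's method to the equation $\nabla_\zeta\Phi(y+h,\zeta)=0$, starting from $\zeta(y)+\D\zeta(y)[h]$. After $j$ steps the error is at most $4^{-2^j}$, measured in the seminorm~\eqref{eq:norm} at the solution.
\end{prop}
\begin{proof}
See Appendix~\ref{app:newton}.
\end{proof}

Thus, after a short outer step, $O(\log\log(1/\varepsilon))$ inner Newton steps give accuracy $\varepsilon$. This count does not depend on $m$, $n$, $\alpha$, $z$, or the conditioning of the matrices.

\subsection{Singular and structured channels}\label{sec:structured}

In applications the first channel is often fixed and has a singular Choi matrix. The next result covers this case. It is a channel version of a theorem for states in~\cite{HSF2}.

\begin{cor}
Let $G$ be a smooth $\nu$-logarithmically homogeneous self-concordant barrier for a cone $\cK$ containing no line. Let $\mathcal A,\mathcal B$ be linear maps sending $\cK$ into $\Hm^n_+$, with $\ker\mathcal B(x)\subset\ker\mathcal A(x)$ on $\inte\cK$. Then
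\[
\sup_{\rho\succ0}\bigl\{D(\mathcal A(x),\mathcal B(x);\rho\otimes\I)-t\tr\rho+\log\det\rho\bigr\}+G(x)
\]
is an $(m+\nu)$-logarithmically homogeneous self-concordant barrier for
\[
\cl\{(t,x)\in\R\times\inte\cK:\ t\ge D^\diamond(\mathcal A(x),\mathcal B(x))\}.
\]
\end{cor}
\begin{proof}
Let $\ell$ be a linear functional that is positive on $\inte\cK$, and add $\varepsilon\ell(x)\I$ to both $\mathcal A(x)$ and $\mathcal B(x)$. By Lemma~\ref{lem:formulas}(i), the resulting weighted relative entropy is saddle-compatible in $(x,\rho)$. It converges pointwise as $\varepsilon\to0$, because $D$ is lower semicontinuous and $D(X+\varepsilon Z,Y+\varepsilon Z)\le D(X,Y)$ by sublinearity. The limit is smooth, because $\mathcal A(x)$ and $\mathcal B(x)$ have constant rank on $\inte\cK$. By Lemma~\ref{lem:limit} it is saddle-compatible. By~\eqref{eq:majorant} the supremum is finite for large $t$, so Theorem~\ref{thm:general} applies.
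\end{proof}

For example, consider minimizing the relative entropy from a fixed channel to a convex set of channels, the problem studied in~\cite{KW}. If the cone generated by the set has such a barrier $G$, a path-following method halves its error bound every $O(\sqrt{m+\nu})$ iterations. No discretization is involved, so the size of the problem does not grow with the accuracy.

\section{Conclusion}

We have shown that quadratic forms built from operator means of commuting ratios satisfy a convex-concave compatibility inequality. This gives exact self-concordant barriers, with parameter linear in the matrix size, for the relative entropy of channels and for every $\alpha$-$z$ R\'enyi divergence of channels that satisfies data processing.

Two questions about the parameter remain. For sandwiched divergences with $\alpha\in(\frac12,1)$, we have only shown that the optimal parameter of the channel cone lies between $m+2n$ and $m+3n$; for $m=1$ the lower value is attained~\cite{HSF}. For $z<1<\alpha$, Theorem~\ref{thm:gap} excludes $1+2n$ but does not determine the optimal value. We have also not tested the barriers numerically.

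\appendix
\section{Auxiliary proofs}

\subsection{Proof of the lower bounds in Theorems~\ref{thm:optimal} and~\ref{thm:all}}\label{app:lower}

We adapt the argument for states in~\cite{FS}, which uses the following result.

\begin{lem}[{\cite[Theorem 5.4.1]{Nes}}]\label{lem:recession}
Let $\bar x$ be an interior point of a closed convex set $\cC$, and let $d_i$ be finitely many recession directions. Suppose that $a_i,b_i>0$ satisfy $\bar x-b_id_i\notin\inte\cC$ for each $i$, and $\bar x-\sum_ia_id_i\in\cC$. Then every self-concordant barrier for $\cC$ has parameter at least $\sum_ia_i/b_i$.
\end{lem}

Let $e_1,\dots,e_{2n}$ be the diagonal matrix units of $\Hm^n\times\Hm^n$, with sum $e=(\I,\I)$. For each of our functions there is a constant $c$ such that $f(\I,\I;\rho\otimes\I)=c\tr\rho$. So, for $\lambda>0$, the point $(T,\lambda e)$ lies in $\cC_m(f)$ exactly when $T\succeq\lambda c\,\I$.

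Fix $\varepsilon>0$. By~\eqref{eq:certificate}, the vectors $d_i=(C\I,e_i+\varepsilon e)$ lie in $\cC_m(f)$ for large $C$, and $\bar x=(R\I,e)$ is an interior point for large $R$. The vectors $d_j'=(E_{jj},0)$, $1\le j\le m$, are also recession directions. Take
\[
b_i=1,\qquad a_i=a=\frac1{1+(2n+1)\varepsilon},\qquad b_j'=R-c,\qquad a_j'=R-2naC-\varepsilon ac .
\]
The last component of $\bar x-d_i$ has a negative diagonal entry, and $\bar x-b_j'd_j'$ is a boundary point. Moreover
\[
\bar x-\sum_ia_id_i-\sum_ja_j'd_j'=\varepsilon a\,(c\I,e)\in\cC_m(f).
\]
By Lemma~\ref{lem:recession}, the parameter is at least $2na+ma_1'/b_1'$. Letting $R\to\infty$ and then $\varepsilon\to0$ gives $m+2n$. On the slice $T=t\I$, the same argument with the single direction $(\I,0)$ in place of the $d_j'$ gives $1+2n$. \qed

\subsection{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

Let $\phi_j\to\phi$ pointwise. Then $\phi$ is convex-concave, and the convergence is locally uniform~\cite[Theorem 35.4]{Roc}. For a unit vector $h$, the function $\chi(t)=\phi_j(x+th,w)$ satisfies $|\chi'''|\le C\chi''$ on $[-\varepsilon,\varepsilon]$ by~\eqref{eq:compat}. Here $C$ and $\varepsilon$ are independent of $j$ and $h$, and locally uniform in $(x,w)$. Hence $\chi''\ge e^{-C\varepsilon}\chi''(0)$ on this interval, and
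\[
\varepsilon^2e^{-C\varepsilon}\chi''(0)\le\chi(\varepsilon)+\chi(-\varepsilon)-2\chi(0).
\]
So $\D^2_{xx}\phi_j$ is locally bounded, uniformly in $j$. The same holds for $\D^2_{ww}\phi_j$ by symmetry, and then for $\D^3\phi_j$ by~\eqref{eq:compat}. Locally uniform convergence with bounded third derivatives implies locally uniform convergence of second derivatives.

Integrate~\eqref{eq:compat} along a segment with direction $u$. This bounds the increment of $\D^2\phi_j[u,u]$ by an integral involving only second derivatives of $\phi_j$, so the bound passes to the limit. Shrinking the segment gives~\eqref{eq:compat} for $\phi$. \qed

\subsection{Proof of Proposition~\ref{prop:newton}}\label{app:newton}

By~\eqref{eq:saddle-sc} and Lemma~\ref{lem:standard}(iv), along any curve $\xi(t)$ and for any fixed $u$,
\[
\Bigl|\frac d{dt}\|u\|_\xi^2\Bigr|=|\D^3\Phi[\dot\xi,u,\bar u]|\le2\|\dot\xi\|_\xi\|u\|_\xi^2 .
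\]
So the seminorms vary by a factor at most $e^L$ along a curve of length $L$. If $\|d\|_\xi=r<1$, the segment from $\xi$ to $\xi+d$ stays in the domain of $\Phi$, because $\|\cdot\|_\xi$ dominates the local seminorms of $G$ and $H$. Taking $u=d$ above gives $\|d\|_{\xi+td}\le r/(1-tr)$. Hence the seminorms vary by a factor at most $1/(1-r)$ on this segment.

Let $\xi(t)=(y+th,\zeta(y+th))$ and $\xi_*=\xi(1)$. As in~\eqref{eq:envelope}, $\|\dot\xi\|_\xi^2=\D^2F(y+th)[h,h]$. By the self-concordance of $F$, this curve has length $L\le\log\frac{20}{19}$. The starting point $\xi(0)+\dot\xi(0)$ therefore has error at most $e^L(\frac1{20}+L)<\frac18$.

Suppose that an iterate has error $d$, with $r=\|d\|_{\xi_*}\le\frac18$. The next error $d_+$ satisfies, for every direction $v$ in the $\zeta$ variables,
\[
\D^2\Phi(\xi_*+d)[d_+,v]=\int_0^1t\,\D^3\Phi(\xi_*+td)[d,d,v]\,dt .
\]
Take $v=\bar d_+$ and put $r_+=\|d_+\|_{\xi_*}$. This gives $(1-r)^2r_+^2\le r^2r_+/(1-r)^3$. Since $(8/7)^5<2$, we get $r_+\le2r^2$, and the claim follows by induction. \qed

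\end{document}
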